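# APPROXIMATE BOULIGAND STATIONARITY FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS: A FIRST-ORDER METHOD AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential optimality conditions used to analyze methods for mathematical programs with complementarity constraints (MPCCs) accept points with feasible descent directions, even under MPCC-LICQ. We study approximate Bouligand (AB-) stationarity, which requires the complementary approximate KKT condition on every branch through the point. We give a randomized first-order penalty method that reaches it without a constraint qualification (CQ). For continuously differentiable data and an objective bounded below, the following hold almost surely. If the iterates are relatively compact and have a feasible limit point, then the feasible limit points of least objective value are AB-stationary. So is every feasible limit point at which the infeasibility measure satisfies a Kurdyka–Łojasiewicz inequality. In $\mathbb R^n$, feasible limit points are B-stationary under MPCC-RCPLD or MPCC-quasinormality, and with no CQ when the ordinary inequalities are convex and the other constraint functions are affine. Two negative results delimit these guarantees. In infinite dimensions, no method that handles a certain family of nondegenerate problems has only AB-stationary feasible limit points on all smooth problems. With $m$ complementarity pairs, order $2^m$ evaluations can be necessary, even with convex branches.

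**Key words.** complementarity constraints, sequential optimality conditions, Bouligand stationarity, penalty methods, oracle lower bounds

**AMS subject classifications.** 90C30, 90C33, 90C46, 90C60, 65K05

## 1. Introduction.

We consider the problem

$$\text{(MPCC)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ G_i(x)H_i(x)=0,\ i=1,\dots,m.$$

There are finitely many constraints, and all functions are continuously differentiable on a separable real Hilbert space $X$. The main case is $X=\mathbb R^n$. One would like the limit points of an algorithm to be *Bouligand stationary* (B-stationary), which means that no direction tangent to the feasible set is a descent direction. The weak, Clarke, and Mordukhovich conditions (W-, C-, and M-stationarity) do not ensure this. Strong (S-) stationarity does, but it may fail at minimizers even when all constraint functions are affine [27].

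Sequential optimality conditions describe what an algorithm achieves when no constraint qualification (CQ) is assumed. Andreani, Haeser, Secchin, and Silva [3] introduced the approximate conditions AW, AC, and AM for MPCCs. They proved that an augmented Lagrangian method reaches AC-stationary points under a Łojasiewicz-type inequality. Methods that keep complementarity in their subproblems were later shown to reach M-stationary points under weak CQs [13, 16]. The authors of [3] left out an approximate form of S-stationarity, because it would be useful only under restrictive CQs and because an algorithm generating it seemed out of reach. Approximate forms of strong stationarity have since been studied in [17]. The following example shows the basic obstacle.

*Example 1.* Minimize $\frac12(x_1-1)^2$ subject to $x_1\ge0$, $x_2\ge0$, $x_1x_2=0$. Every point $(0,t)$ with $t>0$ is a local minimizer. The origin satisfies MPCC-LICQ and has the feasible descent direction $(1,0)$. For any residual function $R\ge0$, the limits of sequences with $R(x^k)\to0$ form a closed set. If this set contains all local minimizers, then it contains the origin.

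Thus no necessary condition obtained by driving one residual to zero implies B-stationarity; see [22] for this phenomenon in low-rank optimization. The methods known to us that overcome it assume special constraints or a strong CQ. Bound-constrained MPCCs are treated in [20], and linear and quadratic programs with complementarity constraints in [15]. For nonlinear constraints, Nurkanović and Leyffer [24] assume MPCC-MFCQ on the feasible set and solve linear programs with complementarity constraints. Birgin and Martínez [9] assume MPCC-LICQ at the limit point, and show that MPCC-MFCQ is insufficient for their method.

We ask what part of B-stationarity can be guaranteed with no CQ. Call a feasible point *AB-stationary* if it satisfies the complementary approximate KKT (CAKKT) condition of [6] on every branch that contains it. We construct a first-order method with the following almost sure properties, for $f$ bounded below.

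- Every feasible limit point is AM-stationary. If the iterates are relatively compact and have a feasible limit point, those feasible limit points with least objective value are AB-stationary. This needs no CQ, error bound, or Łojasiewicz inequality.
- Every feasible limit point at which the infeasibility measure has the Kurdyka–Łojasiewicz property is AB-stationary. This covers all analytic constraints in $\mathbb R^n$.
- In $\mathbb R^n$, a feasible limit point is B-stationary if MPCC-RCPLD or MPCC-quasinormality holds at that point. No CQ is needed if $g$ is convex and $h,G,H$ are affine.

We also show that, in infinite dimensions, the restriction to some of the limit points in the first statement is unavoidable. Finally, an exponential dependence on $m$ is unavoidable even if only evaluations are counted.

We allow Hilbert spaces for a reason. On a compact subset of $\mathbb R^n$, dense sampling finds global minimizers in the limit, so an asymptotic guarantee is informative only for methods that do not rely on it. Our method moves by gradient steps alone. Under Lipschitz assumptions, the number of evaluations in iteration $k$ is polynomial in $k$ and $m$ and independent of the dimension.

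Several ingredients are borrowed. The decomposition into branches is classical [23, 27], and nearly active branches are examined in [12]. Sampling one nearly active piece at random comes from [25]; see also [15]. Penalty parameters that may decrease appear, with a different rule and purpose, in [8]. The new difficulty is that, without an error bound, an almost feasible point with a lower objective value need not indicate progress. We handle it by returning to an earlier penalty parameter whenever its subproblem can be improved.

Section 2 recalls the stationarity concepts, and section 3 introduces AB-stationarity. Section 4 studies the restoration of feasibility. The method and the main theorem are in section 5, the negative results in section 6, and the conclusions in section 7.

**Notation.** We write $t_+=\max\{t,0\}$, and $a*b$ for the componentwise product. For $c:X\to\mathbb R^p$, we put $\nabla c(x)\lambda=\sum_l\lambda_l\nabla c_l(x)$, and $c_S$ collects the components with indexes in $S$. Limits and limit points refer to the norm topology, and $\mathbb N=\{1,2,\dots\}$.

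## 2. Stationarity and branches.

Let $c=(g,h,-G,-H):X\to\mathbb R^p$, and split multipliers accordingly as $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$. For a feasible $x^*$, let $I_0=\{i\mid G_i(x^*)=H_i(x^*)=0\}$. We say that $\lambda$ has

- *W-signs* at $x^*$ if $\lambda^g\ge0$ and $\lambda*c(x^*)=0$;
- *M-signs* if it has W-signs and, for $i\in I_0$, either $\lambda^G_i\lambda^H_i=0$ or $\lambda_i^G,\lambda_i^H>0$;
- *S-signs* if it has W-signs and $\lambda_i^G,\lambda_i^H\ge0$ for $i\in I_0$.

The point is W-, M-, or S-stationary if $\nabla f(x^*)+\nabla c(x^*)\lambda=0$ for some $\lambda$ with the corresponding signs. It is *AM-stationary* if $\nabla f(x^k)+\nabla c(x^k)\lambda^k\to0$ for some $x^k\to x^*$ and some $\lambda^k$ with M-signs at $x^*$. This is equivalent to the definition in [3]. MPCC-LICQ means that the gradients $\nabla c_l(x^*)$ with $c_l(x^*)=0$ are linearly independent.

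For $I\subset\{1,\dots,m\}$, the *branch* $I$ is the system

$$g\le0,\quad h=0,\qquad G_i=0,\ H_i\ge0\ \ (i\in I),\qquad G_i\ge0,\ H_i=0\ \ (i\notin I).$$

It imposes either $c_l=0$ or $c_l\le0$ for each $l$. Let $\Lambda_I$ be the set of $\lambda\in\mathbb R^p$ that are nonnegative on the inequalities. The residual $r_I(x)\in\Lambda_I$ has component $c_l(x)$ for an equality and $c_l(x)_+$ for an inequality. Put

$$\Phi_I=\tfrac12\|r_I\|^2,\qquad \Phi=\min_I\Phi_I .$$

Each $\Phi_I$ is continuously differentiable, with $\nabla\Phi_I=\nabla c\;r_I$. The feasible set of (MPCC) is $\{\Phi=0\}$, and the branches through $x^*$ form the set $\mathcal B(x^*)=\{I\mid\Phi_I(x^*)=0\}$.

The pair $i$ contributes $(-G_i)_+^2+(-H_i)_+^2$ to $2\Phi_I$, plus $(G_i)_+^2$ if $i\in I$ and $(H_i)_+^2$ otherwise. Hence the minimum defining $\Phi(x)$ is attained at $I(x)=\{i\mid G_i(x)\le H_i(x)\}$. We write

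$$r(x)=r_{I(x)}(x),\qquad \nabla\Phi(x)=\nabla c(x)r(x),$$

even where $\Phi$ is not differentiable.

**Lemma 2.1.** *If $x$ is close enough to a feasible point $x^*$, then $I(x)\in\mathcal B(x^*)$ and $r(x)$ has M-signs at $x^*$.*

*Proof.* For $i\notin I_0$, the function that vanishes at $x^*$ is the smaller one at $x$. Thus $I(x)\in\mathcal B(x^*)$. The constraints inactive at $x^*$ are inequalities of this branch and hold strictly at $x$, so $r(x)$ has W-signs. If $i\in I(x)$, then $(r_i^G,r_i^H)=(-G_i,(-H_i)_+)$, and $r^H_i>0$ implies $r_i^G\ge r_i^H>0$. The case $i\notin I(x)$ is symmetric. ∎

Let $\mathcal T(x^*)$ be the tangent cone, that is, the set of limits of $(x^k-x^*)/t_k$ with $x^k$ feasible and $t_k\downarrow0$.

**Definition 2.2.** *A feasible $x^*$ is* B-stationary *if $\langle\nabla f(x^*),d\rangle\ge0$ for all $d\in\mathcal T(x^*)$. It is* piecewise KKT *if, for every $I\in\mathcal B(x^*)$, some $\lambda\in\Lambda_I$ satisfies $\nabla f(x^*)+\nabla c(x^*)\lambda=0$ and $\lambda*c(x^*)=0$.*

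Piecewise KKT points are B-stationary, because every tangent direction is tangent to some branch. Under MPCC-LICQ the multiplier is the same for all branches, so piecewise KKT points are S-stationary.

## 3. A sequential optimality condition for B-stationarity.

**Definition 3.1.** *A feasible $x^*$ is* approximately Bouligand stationary *(AB-stationary) if, for every $I\in\mathcal B(x^*)$, there are sequences with*

$$y^j\to x^*,\qquad \lambda^j\in\Lambda_I,\qquad \lambda^j*c(y^j)\to0 \tag{3.1}$$

*such that $\nabla f(y^j)+\nabla c(y^j)\lambda^j\to0$.*

The sequences may depend on the branch. The origin in Example 1 is AM-stationary but not AB-stationary: on the branch $x_1\ge0$, $x_2=0$, the first component of the Lagrangian gradient is at most $y_1^j-1$.

**Theorem 3.2.** *If $X=\mathbb R^n$, every local minimizer of* (MPCC) *is AB-stationary.*

*Proof.* The point is a local minimizer on each branch through it. Every local minimizer of a smooth nonlinear program satisfies CAKKT [6], which is the requirement of Definition 3.1 for that branch. ∎

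### 3.1. From approximate to exact B-stationarity.

Let $K_I(x^*)$ be the set of limits of $\nabla c(y^j)\lambda^j$ along sequences satisfying (3.1), and let $K^{\rm AB}(x^*)=\bigcap_{I\in\mathcal B(x^*)}K_I(x^*)$. Then $x^*$ is AB-stationary exactly when $-\nabla f(x^*)\in K^{\rm AB}(x^*)$.

**Definition 3.3.** *A feasible $x^*$ is* AB-regular *if $\langle v,d\rangle\le0$ for all $v\in K^{\rm AB}(x^*)$ and $d\in\mathcal T(x^*)$.*

A branch $I$ has the *cone continuity property* (CCP) [4] at $x^*$ if every limit of vectors $\nabla c(y^j)\lambda^j$, with $y^j\to x^*$, $\lambda^j\in\Lambda_I$, and $\lambda^j*c(x^*)=0$, equals $\nabla c(x^*)\lambda$ for some $\lambda\in\Lambda_I$ with $\lambda*c(x^*)=0$. The next result applies arguments of [4, 6] to each branch.

**Theorem 3.4.** *A feasible $x^*$ is AB-regular if and only if AB-stationarity of $x^*$ implies B-stationarity for every objective. This holds in each of the following cases:*

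1. *Every branch in $\mathcal B(x^*)$ satisfies CCP at $x^*$. Then AB-stationarity implies the piecewise KKT conditions.*
2. *The components of $g$ are convex and $h,G,H$ are affine. If $f$ is also convex, AB-stationarity implies local minimality.*

*Proof.* The equivalence follows from the definitions, using the objectives $-\langle v,\cdot\rangle$ for the converse.

In case 1, (3.1) forces the multipliers of the constraints inactive at $x^*$ to tend to zero. We may replace them by zero and apply CCP.

In case 2, let $z$ be feasible for $I\in\mathcal B(x^*)$. The function $\langle\lambda^j,c(\cdot)\rangle$ is convex, so

$$0\ge\langle\lambda^j,c(z)\rangle\ge\langle\lambda^j,c(y^j)\rangle+\langle\nabla c(y^j)\lambda^j,z-y^j\rangle .$$

In the limit, $\langle\nabla f(x^*),z-x^*\rangle\ge0$. Every feasible point near $x^*$ belongs to such a branch, and both assertions follow. ∎

In particular, AB-stationarity and MPCC-LICQ imply S-stationarity. In case 2, Lagrange multipliers need not exist. Case 1 does not require a good error bound.

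*Example 2.* For odd $N\ge3$, consider $x_2\le0$ and $(x_2+x_1^2)^N\le0$, with $G=x_3$ and $H=x_4$. The gradient of the second constraint is a nonnegative multiple of $(2x_1,1,0,0)$, so both branches satisfy CCP at the origin. At $(t,0,0,0)$, the violation is $t^{2N}$ and the distance to the feasible set is of order $t^2$. No Hölder error bound with exponent above $1/N$ holds.

## 4. Restoration of feasibility.

Let $\Psi$ be bounded below and be the minimum of finitely many continuously differentiable functions. Let $\nabla\Psi(x)$ be the gradient of a piece that attains the minimum at $x$. For $\Phi$ and $f+\rho\Phi$ we use the piece $I(x)$. An *Armijo step* is $x^+=x-t\nabla\Psi(x)$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with

$$\Psi(x^+)\le\Psi(x)-\tfrac t2\|\nabla\Psi(x)\|^2. \tag{4.1}$$

We denote by $\mathcal D(\Psi,x,\varepsilon)$ the first point of the Armijo sequence started at $x$ at which $\|\nabla\Psi\|\le\varepsilon$.

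**Lemma 4.1.** *The point $\mathcal D(\Psi,x,\varepsilon)$ exists for every $\varepsilon>0$.*

*Proof.* Suppose that $\|\nabla\Psi\|>\varepsilon$ along the whole sequence. By (4.1), the step lengths are summable. Hence the sequence converges to some $\bar x$, and $t\to0$. On a small ball around $\bar x$, the gradient of each piece varies by at most $\varepsilon/2$. At a late iterate $z$, the rejected trial point $z-2t\nabla\Psi(z)$ lies in this ball. The mean value theorem for the active piece gives $\Psi(z-2t\nabla\Psi(z))\le\Psi(z)-t\|\nabla\Psi(z)\|^2$. Thus $2t$ satisfies (4.1), a contradiction. ∎

**Definition 4.2.** *A feasible $x^*$ is* restorable *if there are a neighborhood $U$ of $x^*$ and a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that every point $z$ of the Armijo sequence for $\Phi$ started at any $y\in U$ satisfies*

$$\|z-y\|\le\omega(\Phi(y)),\qquad \Phi(z)\le\|\nabla\Phi(z)\|. \tag{4.2}$$

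The *Kurdyka–Łojasiewicz* (KL) *inequality* holds at a feasible $x^*$ if

$$\varphi'(\Phi(x))\,\|\nabla\Phi(x)\|\ge1\quad\text{for all infeasible $x$ near $x^*$}. \tag{4.3}$$

Here $\varphi$ is continuous and concave on some $[0,\eta)$, vanishes at $0$, and has a continuous positive derivative on $(0,\eta)$. The case where $\varphi$ is a multiple of $\sqrt t$ is the *Polyak–Łojasiewicz* (PL) *inequality*; see [18] for its use as a CQ.

A continuously differentiable function on $\mathbb R^n$ that is definable in an o-minimal structure satisfies a KL inequality at every point [7, 21]. Apply this to each $\Phi_I$, $I\in\mathcal B(x^*)$, and add the resulting functions $\varphi$. It follows that (4.3) holds whenever $X=\mathbb R^n$ and the constraints are definable near $x^*$, for instance analytic or semialgebraic.

**Lemma 4.3.** *A feasible $x^*$ is restorable in each of the following cases:*

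1. *The KL inequality holds at $x^*$. One can then take $\omega=2\varphi$.*
2. *$X=\mathbb R^n$, the components of $g$ are convex, and $h,G,H$ are affine.*

*Proof.* The two arguments follow [1] and [10], respectively.

1. Let (4.3) hold on the open ball of radius $\delta$ around $x^*$. Choose $U$ so that $\|y-x^*\|+2\varphi(\Phi(y))<\delta$ and $\varphi(\Phi(y))\le1$ on $U$. At a feasible iterate the sequence is stationary. At an infeasible iterate $z$ in the ball, concavity and (4.1) give

$$\varphi(\Phi(z))-\varphi(\Phi(z^+))\ge\tfrac12\varphi'(\Phi(z))\|\nabla\Phi(z)\|\,\|z^+-z\|\ge\tfrac12\|z^+-z\|.$$

By induction, the sequence stays in the ball and has length at most $2\varphi(\Phi(y))$. Since $t\varphi'(t)\le\varphi(t)$, we also have $\Phi(z)\le\varphi(\Phi(z))\|\nabla\Phi(z)\|\le\|\nabla\Phi(z)\|$.

2. Every $\Phi_I$ is convex. Given a feasible $\bar z$, Lemma 2.1 provides $\delta(\bar z)\in(0,1)$ such that $I(z)\in\mathcal B(\bar z)$ whenever $\|z-\bar z\|<\delta(\bar z)$. For such $z$, convexity gives $\langle\nabla\Phi(z),z-\bar z\rangle\ge\Phi(z)$. Therefore $\Phi(z)\le\|\nabla\Phi(z)\|$ and

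$$\|z^+-\bar z\|^2\le\|z-\bar z\|^2+t^2\|\nabla\Phi(z)\|^2\le\|z-\bar z\|^2+2\big(\Phi(z)-\Phi(z^+)\big).$$

Thus $E_{\bar z}(z)=\|z-\bar z\|^2+2\Phi(z)$ is nonincreasing along any Armijo sequence that starts with $E_{\bar z}<\delta(\bar z)^2$.

Let $U$ be a closed ball around $x^*$ on which $E_{x^*}<\delta(x^*)^2$. Let $\omega(t)$ be the supremum of $\|z-y\|$ over all $y\in U$ with $\Phi(y)\le t$ and all iterates $z$ from $y$. Suppose that $\omega(t)\not\to0$. Then there are $y^j\in U$, with $\Phi(y^j)\to0$, whose sequences move at least a fixed distance from $y^j$. A subsequence converges to a feasible $\bar z$, and $E_{\bar z}(y^j)\to0$ along it. This contradicts the monotonicity of $E_{\bar z}$. ∎

### 4.1. Relations with known MPCC-CQs.

In this subsection $X=\mathbb R^n$. A feasible $x^*$ is *MPCC-quasinormal* [19] if there is no $\lambda\ne0$ with M-signs such that $\nabla c(x^*)\lambda=0$ and, for some sequence $x^j\to x^*$, $\lambda_lc_l(x^j)>0$ whenever $\lambda_l\neq0$.

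Split the indexes $l$ with $c_l(x^*)=0$ into two sets. The set $E$ corresponds to $h$ and to the active members of the pairs $i\notin I_0$, and $N$ contains the others. Let $B\subset E$ index a basis of the span of the gradients in $E$ at $x^*$. *MPCC-RCPLD* [14] requires the following:

- the gradients in $E$ have constant rank near $x^*$;
- if $J\subset N$ and $\nabla c(x^*)\mu=0$ for some $\mu\ne0$ with M-signs and support in $J\cup B$, then the gradients in $J\cup B$ are linearly dependent near $x^*$.

It holds under MPCC-MFCQ, under MPCC-CPLD, and for affine constraint functions. The next proof adapts the argument of [5]. Related conditions of quasinormality type are studied in [2].

**Theorem 4.4.** *MPCC-quasinormality and MPCC-RCPLD each imply the PL inequality.*

*Proof.* If PL fails, there are infeasible $x^j\to x^*$ with $\nabla c(x^j)r(x^j)/\|r(x^j)\|\to0$. We may assume that $r(x^j)/\|r(x^j)\|\to\nu$. Then $\|\nu\|=1$ and $\nabla c(x^*)\nu=0$. The vectors with M-signs form a closed set, so $\nu$ has M-signs by Lemma 2.1. If $\nu_l\neq0$, then $c_l(x^j)=r_l(x^j)$ has the sign of $\nu_l$ for large $j$. Hence MPCC-quasinormality fails.

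Now suppose that MPCC-RCPLD holds. We use the following observation. Let $S\subset E\cup\operatorname{supp}\nu$ index gradients of constant rank near $x^*$. If $\mu$ is supported in $S$ and $\nabla c(x^*)\mu=0$, then

$$\langle\mu,\nu\rangle=0. \tag{4.4}$$

Indeed, by the rank theorem, $c_S$ maps a neighborhood of $x^*$ into a $C^1$ manifold through $0$ whose tangent space there is orthogonal to $\mu_S$. Thus $\langle\mu_S,c_S(x^j)\rangle=o(\|c_S(x^j)\|)$. Since $c_S(x^j)=r_S(x^j)$ for large $j$, division by $\|r(x^j)\|$ gives (4.4).

The vector $\nu_N$ lies in the subspace of all $\mu_N$ such that $\nabla c_N(x^*)\mu_N$ is spanned by the gradients in $B$. Every vector of a subspace is a sum of nonzero vectors of minimal support in that subspace, whose nonzero entries agree in sign with its own [26]. Write $\nu_N=\sum_a\mu_N^a$ in this way. Let $J_a$ be the support of $\mu^a_N$, and extend $\mu_N^a$ to a vector $\mu^a$ supported in $J_a\cup B$ with $\nabla c(x^*)\mu^a=0$.

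Each $\mu^a$ has M-signs. By minimality of the support, the gradients in $J_a\cup B$ have rank $|J_a|+|B|-1$ at $x^*$. They remain dependent nearby, so their rank is constant, and (4.4) applies to $\mu^a$. It also applies to $\nu-\sum_a\mu^a$, which is supported in $E$. Adding these identities gives $\|\nu\|^2=0$, a contradiction. ∎

*Remark 4.5.* Under PL, the Armijo sequence for $\Phi$ from $y$ near $x^*$ converges to a feasible point within $O(\sqrt{\Phi(y)})$ of $y$, by Lemma 4.1 and the proof of Lemma 4.3. So MPCC-RCPLD implies a local error bound. It also implies MPCC-Abadie's CQ, since $\sqrt{\Phi(x^*+td)}=o(t)$ for every $d$ in the MPCC-linearized cone. These implications are listed as open in [28] and [3], respectively. In view of the related work [2], we do not claim priority for them.

## 5. Algorithmic consequences.

Assume that $f$ is bounded below. This can always be arranged by replacing $f$ with $e^f$, which preserves all the stationarity concepts above. Put $P_\ell=f+\ell\Phi$.

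Each iteration probes one branch and continues the restoration of earlier probe points. It then works on the smallest penalty parameter whose recorded value $b_\ell$ can be improved.

**Algorithm 5.1.** Choose $x^0\in X$. Set $Z_0=\emptyset$ and $b_\ell=+\infty$ for all $\ell\in\mathbb N$. For $k=1,2,\dots$:

*Step 1 (probe).* Choose a branch $I_k$ and integers $1\le\beta_k,\sigma_k\le k$. Compute

$$y^k=\mathcal D\big(f+\beta_k\|\cdot-x^{k-1}\|^2+\sigma_k\Phi_{I_k},\ x^{k-1},\ 1/\sigma_k\big).$$

*Step 2 (restoration).* Set $Z_k=Z_{k-1}\cup\{x^{k-1},y^k\}\cup\{\mathcal D(\Phi,y^j,k^{-2})\mid j\le k\}$.

*Step 3 (penalty parameter).* Let $\rho_k$ be the least $\ell\in\mathbb N$ with $\min_{Z_k}P_\ell\le b_\ell-1/\ell$. Let $z^k$ minimize $P_{\rho_k}$ over the finite set $Z_k$.

*Step 4 (new iterate).* Compute $x^k=\mathcal D(P_{\rho_k},z^k,1/\rho_k)$ and set $b_{\rho_k}=P_{\rho_k}(x^k)$.

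A run is *fair* if it has the following property. For every feasible limit point $x^*$ of $\{x^k\}$, every neighborhood $V$ of $x^*$, every $I\in\mathcal B(x^*)$, and all $\beta,\sigma\in\mathbb N$, some $k$ has $x^{k-1}\in V$ and $(I_k,\beta_k,\sigma_k)=(I,\beta,\sigma)$.

We use a random rule in Step 1. Draw two independent integers, each equal to $j$ with probability $1/(j(j+1))$, and truncate them at $k$ to obtain $\beta_k$ and $\sigma_k$. If $|G_i(x^{k-1})|$ and $|H_i(x^{k-1})|$ are both at most $1/\sigma_k$, decide whether $i\in I_k$ by an independent fair coin. Otherwise, let $i\in I_k$ exactly when $i\in I(x^{k-1})$.

**Lemma 5.1.** *With this rule, the run is almost surely fair.*

*Proof.* Fix a countable base of open sets. Consider the quadruples $(V,I,\beta,\sigma)$, with $V$ in the base, such that the rule can produce $I$ at every point of $V$ when $\sigma_k=\sigma$. If $k>\max\{\beta,\sigma\}$ and $x^{k-1}\in V$, the conditional probability of choosing $(I,\beta,\sigma)$ is at least

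$$2^{-m}/[\beta(\beta+1)\sigma(\sigma+1)].$$

By the conditional Borel–Cantelli lemma, almost surely the triple is chosen at some visit to $V$ if $V$ is visited infinitely often. This holds simultaneously for the countably many quadruples.

If $I\in\mathcal B(x^*)$, every sufficiently small basic neighborhood of $x^*$ occurs in such a quadruple. Indeed, on it the indexes in $I_0$ are decided by a coin, and the others are either decided by a coin or assigned as in $I$. ∎

Let $Z=\bigcup_kZ_k$, which contains all $x^k$ and $y^k$, and define

$$v=\sup_{\ell}\,\inf_Z P_\ell\in(-\infty,+\infty].$$

**Lemma 5.2.** *In every run, the following hold:*

1. *$\rho_k\le k$, $\rho_k\to\infty$, and for each $\ell\in\mathbb N$ there is a last iteration $k(\ell)$ with $\rho_{k(\ell)}=\ell$.*
2. *If $w^j\in Z$ and $\Phi(w^j)\to0$, then $\liminf_j f(w^j)\ge v$.*
3. *If $v<\infty$, then $\Phi(x^{k(\ell)})\to0$ and $f(x^{k(\ell)})\to v$.*

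*Proof.* An unused parameter always passes the test in Step 3. Hence the used parameters form an initial segment of $\mathbb N$, and $\rho_k\le k$. Each reuse of $\ell$ lowers $b_\ell$ by at least $1/\ell$, while $b_\ell\ge\inf f$. Thus each parameter is used finitely often, and item 1 follows.

For item 2, let $j\to\infty$ in $f(w^j)+\ell\Phi(w^j)\ge\inf_ZP_\ell$, and take the supremum over $\ell$.

For item 3, fix $\ell$. For all large $k$, we have $\rho_k>\ell$ and $b_\ell=P_\ell(x^{k(\ell)})$, so $\min_{Z_k}P_\ell>P_\ell(x^{k(\ell)})-1/\ell$. Letting $k\to\infty$ gives

$$f(x^{k(\ell)})+\ell\,\Phi(x^{k(\ell)})\le v+1/\ell.$$

Since $f$ is bounded below, $\Phi(x^{k(\ell)})\to0$ and $\limsup_\ell f(x^{k(\ell)})\le v$. Item 2 completes the proof. ∎

We can now prove the main result.

**Theorem 5.3.** *Let the data be continuously differentiable and let $f$ be bounded below. In every fair run of Algorithm* 5.1*, the following hold:*

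(a) *Every limit point $x^*$ of $\{x^k\}$ satisfies $\nabla\Phi_I(x^*)=0$ for some $I$ with $\Phi_I(x^*)=\Phi(x^*)$. Every feasible limit point is AM-stationary. If $x^0$ is feasible, all limit points are feasible.*

(b) *If $\{x^k\}$ is relatively compact and has a feasible limit point, then $f$ attains its minimum over the feasible limit points, and each one that attains it is AB-stationary.*

(c) *Every restorable feasible limit point is AB-stationary.*

(d) *Every feasible limit point at which the PL inequality holds is piecewise KKT.*

*Proof.* (a) Step 4 gives $\|\nabla f(x^k)+\rho_k\nabla\Phi(x^k)\|\le1/\rho_k$. Take a subsequence converging to $x^*$ on which $I(x^k)$ is constant. Division by $\rho_k$ proves the first assertion. If $x^*$ is feasible, the multipliers $\rho_kr(x^k)$ eventually have M-signs along this subsequence by Lemma 2.1, which proves the second. If $x^0$ is feasible, then $P_{\rho_k}(x^k)\le f(x^0)$, so $\Phi(x^k)\to0$.

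The remaining parts share a construction. Let $x^*$ be a feasible limit point, put $f^*=f(x^*)$, and fix $I\in\mathcal B(x^*)$ and $\beta\in\mathbb N$. By fairness, for each $\sigma\in\mathbb N$ a probe with parameters $(I,\beta,\sigma)$ starts from an iterate $u_\sigma$ with

$$\|u_\sigma-x^*\|\le1/\sigma,\qquad f(u_\sigma)+\sigma\Phi_I(u_\sigma)\le f^*+\sigma^{-2}.$$

Its result $y_\sigma\in Z$ satisfies

$$f(y_\sigma)+\beta\|y_\sigma-u_\sigma\|^2+\sigma\Phi_I(y_\sigma)\le f^*+\sigma^{-2}, \tag{5.1}$$

$$\|\nabla f(y_\sigma)+2\beta(y_\sigma-u_\sigma)+\nabla c(y_\sigma)\lambda^\sigma\|\le1/\sigma, \tag{5.2}$$

where $\lambda^\sigma=\sigma r_I(y_\sigma)\in\Lambda_I$. With $\Delta=f^*+1-\inf f$, inequality (5.1) gives

$$\|y_\sigma-u_\sigma\|^2\le\Delta/\beta,\qquad\Phi(y_\sigma)\le\Phi_I(y_\sigma)\le\Delta/\sigma. \tag{5.3}$$

To obtain the condition of Definition 3.1 for $I$, it suffices to show, for one value of $\beta$, that

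$$\liminf_{\sigma\to\infty}f(y_\sigma)\ge f^*. \tag{5.4}$$

Indeed, (5.1) then gives $y_\sigma-u_\sigma\to0$ and $\sigma\Phi_I(y_\sigma)\to0$. Hence $y_\sigma\to x^*$ and $\sum_l|\lambda^\sigma_lc_l(y_\sigma)|=2\sigma\Phi_I(y_\sigma)\to0$. By (5.2), the Lagrangian gradient tends to zero.

(b) By item 2 of Lemma 5.2, every feasible limit point has objective value at least $v$, so $v<\infty$. By item 3 and relative compactness, some feasible limit point has value $v$. Let $x^*$ be any such point, and take $\beta=1$. Then (5.3) and item 2 give $\liminf_\sigma f(y_\sigma)\ge v=f^*$, which is (5.4).

(c) Let $U$ and $\omega$ be as in Definition 4.2. Choose $\delta>0$ so that $U$ contains the ball of radius $\delta$ around $x^*$, and $f$ is $L$-Lipschitz on the ball of radius $2\delta$. Take $\beta>4\Delta/\delta^2$. By (5.3), for all large $\sigma$ we have $\|y_\sigma-x^*\|<\delta$ and $\omega(\Phi(y_\sigma))<\delta$.

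Fix such a $\sigma$. For all large $k$, the point $z=\mathcal D(\Phi,y_\sigma,k^{-2})$ belongs to $Z_k$, and $\Phi(z)\le k^{-2}$ by (4.2). Since $\rho_k\le k$,

$$f(x^k)\le P_{\rho_k}(x^k)\le P_{\rho_k}(z)\le f(y_\sigma)+L\,\omega(\Phi(y_\sigma))+1/k.$$

Along a subsequence converging to $x^*$, we obtain

$$f^*\le f(y_\sigma)+L\,\omega(\Phi(y_\sigma)). \tag{5.5}$$

Letting $\sigma\to\infty$ proves (5.4).

(d) By Lemma 4.3, the proof of (c) applies with $\omega(t)=C\sqrt t$. Combining (5.1) and (5.5),

$$\sigma\Phi_I(y_\sigma)\le LC\sqrt{\Phi_I(y_\sigma)}+\sigma^{-2}.$$

Thus $\theta_\sigma=\sigma\sqrt{\Phi_I(y_\sigma)}$ satisfies $\theta_\sigma^2\le LC\theta_\sigma+1$, and $\|\lambda^\sigma\|=\sqrt2\,\theta_\sigma$ is bounded. Any limit point of $\{\lambda^\sigma\}$ is a KKT multiplier for the branch $I$ at $x^*$. ∎

**Corollary 5.4.** *Let $X=\mathbb R^n$, let $f$ be bounded below, and let $x^*$ be a feasible limit point of a fair run.*

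1. *If the constraints are analytic or definable near $x^*$, then $x^*$ is AB-stationary. If it is also AB-regular, for example if every branch through it satisfies CCP, then it is B-stationary.*
2. *If MPCC-RCPLD or MPCC-quasinormality holds at $x^*$, then $x^*$ is piecewise KKT and B-stationary. Under MPCC-LICQ it is S-stationary.*
3. *If $g$ has convex components and $h,G,H$ are affine, then $x^*$ is B-stationary. If $f$ is also convex, it is a local minimizer.*

*Proof.* Combine Theorem 5.3 with Theorem 3.4, Lemma 4.3, and Theorem 4.4. ∎

*Remark 5.5.* Suppose that $m\ge1$, $x^0$ is feasible, and $\nabla f$ and all $\nabla\Phi_I$ are $L$-Lipschitz. Put $\Delta_0=f(x^0)-\inf f$. If the pieces of $\Psi$ have $L'$-Lipschitz gradients, then $t\ge\min\{1,1/(2L')\}$ in (4.1). Hence $\mathcal D(\Psi,x,\varepsilon)$ takes $O((1+L')(\Psi(x)-\inf\Psi)\varepsilon^{-2})$ steps.

We have $f(x^{k-1})\le f(x^0)$ and $\Phi(x^{k-1})\le\Delta_0$. Under the random rule, $\Phi_{I_k}(x^{k-1})\le\Delta_0+m/2$, and therefore $\Phi(y^k)\le2\Delta_0+m/2$. It follows that iteration $k$ takes $O(mk^5)$ Armijo steps, each with $O(\log(k+1))$ evaluations. The constants depend only on $L$ and $\Delta_0$.

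## 6. Limits on what any method can guarantee.

A *method* receives a starting point and a random seed. At each time $t=1,2,\dots$, it queries an oracle for the data at a point of its choice and then announces an iterate $x^t$. Its choices are measurable functions of the seed and the answers received so far.

### 6.1. Not all limit points can be AB-stationary.

The subsequence behind Theorem 5.3(b) is defined by last visits, which the algorithm cannot recognize in finite time. We show that this difficulty is intrinsic, even if the oracle returns derivatives of all orders. The construction uses a chain of hidden coordinates, as in [11].

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\psi(\xi)=1-e^{-1/(1-\xi)}$ for $\xi<1$, and $\psi(\xi)=1$ otherwise. Both functions have bounded derivatives of every order, and $\psi'>0$ on $(-\infty,1)$. Put $\gamma=\min\{1,\min_{[0,3/4]}\psi'\}$.

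Let $X=\mathbb R\times\ell^2$, with points $(u,w)$. Take a set $M\subset\mathbb N$ and positive integers $n_1<n_2<\cdots$. Write $i(j)=|M\cap[1,j]|$, and let $a_j=2^{-i(j)}$ if $j\in M$ and $a_j=2^{-j}$ otherwise. With $\xi_0=1$ and $\xi_j=w_{n_j}/a_j$, define

$$F(w)=\frac\gamma2\sum_{n\ge1}2^{-n^2}w_n^2-\sum_{j\ge1}2^{-j^2}\chi(\xi_{j-1})\psi(\xi_j).$$

We consider the MPCCs with one complementarity pair and no other constraints given by

$$f=\tfrac12(u-1)^2+F(w),\qquad G=u,\qquad H=\sum_{i\ge1}2^{-i^2}-\sum_{j\in M}2^{-i(j)^2}\chi(\xi_j). \tag{6.1}$$

The derivatives of order $d$ of the terms indexed by $j$ are $O(2^{dj-j^2})$ in $F$ and $O(2^{d\,i(j)-i(j)^2})$ in $H$. Hence the data are $C^\infty$. The objective is bounded below, and the origin, which we use as starting point, is feasible. Since $\sum_j a_j\le2$, the set

$$K=\{w\mid \tfrac34\le\xi_j\le1\text{ for all }j,\ \ w_n=0\text{ for }n\notin\{n_j\}\}$$

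is compact.

**Lemma 6.1.** *Every problem* (6.1) *has a global minimizer.*

1. *If $M$ is finite, MPCC-LICQ and strict complementarity hold at all feasible points, and every W-stationary point lies in $\{0\}\times K$.*
2. *If $M$ is infinite, every point of $\{0\}\times K$ is feasible, satisfies MPCC-Abadie's CQ, and is neither B- nor AB-stationary.*

*Proof.* If $\nabla F(w)=0$, then $w_n=0$ for $n\notin\{n_j\}$, and

$$\gamma2^{-n_j^2}a_j^2\,\xi_j=2^{-j^2}\chi(\xi_{j-1})\psi'(\xi_j)+2^{-(j+1)^2}\chi'(\xi_j)\psi(\xi_{j+1}).$$

The right-hand side is nonnegative and vanishes for $\xi_j\ge1$, so $0\le\xi_j<1$. If $\chi(\xi_{j-1})=1$ and $\xi_j\le\frac34$, it is at least $\gamma2^{-j^2}$, which exceeds the left-hand side. By induction, $w\in K$.

Clipping each $\xi_j$ to $[0,1]$ and setting the other coordinates to zero does not increase $F$. By compactness, $F$ has a global minimizer $w^*$, and $w^*\in K$.

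If $M$ is finite, then $H>0$ everywhere and the feasible set is $\{u=0\}$. This proves item 1, and $(0,w^*)$ is a global minimizer.

If $M$ is infinite, then $H=0$ wherever all $\xi_j\ge\frac12$, so $(1,w^*)$ is a global minimizer. At a point of $\{0\}\times K$, every direction $(d_u,d_w)$ with $d_u\ge0$ and finitely supported $d_w$ is feasible. The tangent cone is closed, so it equals $\{d_u\ge0\}$, and so does the linearized cone. The direction $(1,0)$ is a descent direction. On the branch $H=0$, $G\ge0$, the $u$-component of the Lagrangian gradient is at most $u-1$, so AB-stationarity fails. ∎

**Theorem 6.2.** *Suppose that, on every problem* (6.1) *with $M$ finite, the iterates of a method almost surely have a W-stationary limit point. Then, for every $\delta\in(0,1)$, there is a problem* (6.1) *on which the following occurs with probability at least $1-\delta$: the iterates have a feasible limit point that satisfies MPCC-Abadie's CQ and is neither B- nor AB-stationary.*

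*Proof.* Put $\eta=\delta/3$. We first associate integers $n_j$ with every $M$.

Let $\mathcal P^t$ denote the data obtained by keeping only the terms with $j\le t$ in the two sums over $j$. They depend only on $M\cap[1,t]$ and $n_1,\dots,n_t$. If a query point has $\xi_j<\frac14$ for all $j\ge t$, each omitted term vanishes near it. The oracle then gives the same answer for $\mathcal P^t$ as for the full problem.

Consider the simulated run in which query $t$ is answered using $\mathcal P^t$. Its first $j$ queries do not depend on $n_j,n_{j+1},\dots$. The coordinates of any vector in $\ell^2$ tend to zero. We may therefore define $n_j$ as the least integer above $n_{j-1}$, with $n_0=0$, such that these $j$ queries all have $|w_{n_j}|<2^{-j}/4$ with probability at least $1-\eta2^{-j}$.

Call the resulting problem $\mathcal P_M$ and its compact set $K_M$. Since $a_j\ge2^{-j}$, the true run on $\mathcal P_M$ coincides with the simulated run with probability at least $1-\eta$. Consequently:

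(∗) If $M$ and $M'$ agree on $[1,T]$, then they have the same $n_j$ and $a_j$ for $j\le T$. With the same seed, the first $T$ iterates on $\mathcal P_M$ and $\mathcal P_{M'}$ coincide with probability at least $1-2\eta$.

We now build $M$. Start with $M_1=\emptyset$ and $T_0=0$. Given the finite set $M_i$, the hypothesis and Lemma 6.1 provide an integer $T_i>T_{i-1}$ such that, on $\mathcal P_{M_i}$, the event

$$A_i=\big\{\operatorname{dist}(x^t,\{0\}\times K_{M_i})\le1/i\ \text{ for some }t\in(T_{i-1},T_i]\big\}$$

has probability at least $1-\eta$. Set $M_{i+1}=M_i\cup\{T_i+1\}$.

The set $M=\bigcup_iM_i$ is infinite and agrees with $M_i$ on $[1,T_i]$. By (∗), each $A_i$ has probability at least $1-\delta$ on $\mathcal P_M$. By Fatou's lemma, infinitely many $A_i$ occur with probability at least $1-\delta$.

The sets $K_{M_i}$ and $K_M$ impose the same conditions on the coordinates $n_1,\dots,n_{T_i}$. Bounding the remaining coordinates, and using $|M_i|=i-1$, we see that every point of $K_{M_i}$ is within $2^{1-T_i}+2^{1-i}$ of $K_M$. So, when infinitely many $A_i$ occur, a subsequence of the iterates approaches the compact set $\{0\}\times K_M$ and has a limit point in it. Item 2 of Lemma 6.1 concludes the proof. ∎

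*Remark 6.3.* The hypothesis of Theorem 6.2 is met by a very simple method. Keep $u=0$ and apply Armijo steps to $F$. The iterates satisfy $0\le w_{n_j}\le a_j+O(2^{j-j^2})$, and their other coordinates vanish. They are therefore relatively compact, and Lemma 4.1 gives a limit point with $\nabla F=0$.

### 6.2. Exponentially many evaluations can be necessary.

Algorithm 5.1 may need of order $2^m$ probes to meet a given branch. One might hope to find that branch by solving a combinatorial model built from a few derivatives, as in [24]. Without a CQ this is impossible, whatever the cost of solving the model.

**Theorem 6.4.** *For each $m\ge2$ there are $2^m$ problems* (MPCC) *on $\mathbb R^{m+1}$ with the following properties. The functions $f$ and $g$ are convex and semialgebraic with $1$-Lipschitz gradients, $G$ and $H$ are linear, the origin is feasible, and there is exactly one AB-stationary point. For any method that starts at the origin, makes $N$ queries of values and gradients, and returns a point, there is one of these problems on which the returned point is at distance less than $1$ from the AB-stationary point with probability at most $(2N+1)2^{-m}$.*

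*Proof.* Let $\mathcal V=\{-1,1\}^m$. For $S\subset\mathcal V$, let $C_S$ be the convex cone generated by the vectors $(1-m,e)$, $e\in S$, and let $\Pi_S$ be the projection onto it. The function $g_S=\frac12\|\Pi_S(\cdot)\|^2$ is half the squared distance to the polar cone. It is convex and semialgebraic, with gradient $\Pi_S$.

For $e\in\mathcal V$, consider the problem in $(u,z)\in\mathbb R\times\mathbb R^m$ with

$$f=\tfrac12(u-1)^2,\qquad g=g_{\mathcal V\setminus\{e\}},\qquad G_i=u-z_i,\qquad H_i=u+z_i .$$

Complementarity forces $(u,z)=u(1,e')$ with $u\ge0$ and $e'\in\mathcal V$. For $u>0$, the constraint $g\le0$ means that $\langle e'',e'\rangle\le m-1$ for all $e''\in\mathcal V\setminus\{e\}$, that is, $e'=e$. The feasible set is thus the ray through $(1,e)$. By Theorems 3.2 and 3.4, the only AB-stationary point is $(1,e)$.

For a query point $x$, write $\Pi_{\mathcal V}(x)=\alpha(1-m,\nu)$ with $\alpha\ge0$ and $\nu\in[-1,1]^m$. The half-space $\langle\cdot,e\rangle\le m-2$ cuts the cube through the neighbors of $e$, so its intersection with the cube is the convex hull of $\mathcal V\setminus\{e\}$. If $\langle\nu,e\rangle\le m-2$, then $\Pi_{\mathcal V}(x)\in C_{\mathcal V\setminus\{e\}}$, and the two projections of $x$ coincide. Hence $g$ and $g_{\mathcal V}$ have the same value and gradient at $x$ unless $\langle\nu,e\rangle>m-2$.

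Two distinct vertices $e,e'$ with this property satisfy $\|e+e'\|_1>2m-4$, so they are adjacent. The graph of the cube has no triangles, so there are at most two such vertices.

Fix the seed and answer all queries using $g_{\mathcal V}$. The true run agrees with this one for all but at most $2N$ vertices $e$. The point returned by this run is at distance less than $1$ from at most one of the points $(1,e)$. Thus the method succeeds for at most $2N+1$ vertices. Averaging over the seed and over $e$ proves the bound. ∎

## 7. Conclusions.

AB-stationarity supplies a sequential counterpart of B-stationarity, which was absent from the hierarchy of [3], and a first-order method can reach it without a CQ. Theorem 5.3 covers the best feasible limit points of a relatively compact run for arbitrary smooth data with an objective bounded below. It covers all feasible limit points at which feasibility can be restored locally. Theorem 6.2 shows that, in infinite dimensions, some such restriction is necessary.

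For nonconvex constraints, our passage from AB- to exact B-stationarity still needs a regularity assumption. Algorithm 5.1 was designed to establish what can be guaranteed. It stores its past probes, and we make no claim about its practical efficiency. Natural next steps are to include multiplier updates, to limit the memory, and to use second-order probes.
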